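\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Reducing Load-Ordered Missingness to Random Sampling with Vacancies, with Applications to Finite-Sample Inference on Strain-Specific Vaccine Efficacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vaccine trials the infecting strain is often missing because specimens with low viral load fail to sequence. Suppose that missingness is ordered: of two cases in the same stratum and arm, the one with the higher load is at least as likely to be sequenced, given the complete data and all other sequencing outcomes. The probabilities may be unknown or zero, and the outcomes may be dependent. We prove that such data reduce exactly to a designed random sample with a known number of vacancies. Draw a simple random sample of cases, go down the list in order of load, and let each sampled case claim the first unclaimed sequenced case at or below it. The claimed cases are contained in another exact simple random sample of the same size. Hence every test that is valid for the designed sample stays valid when its $p$-value is maximized over the vacancies. For independent sequencing outcomes, the expected number of vacancies is close to the least possible with known probabilities.

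For the stratified cause-specific Cox model with bounded covariates, we obtain confidence sets for strain-specific vaccine efficacy with guaranteed coverage at every sample size. With independent sequencing outcomes, a compact parameter set and nondegenerate risk sets, their diameter has, for every monotone sequencing curve, the minimax order for an analyst who knows the curve. If also the inverse sequencing probability is integrable, a refined interval keeps finite-sample coverage and is asymptotically at most $1+\varepsilon$ times as long as the augmented inverse probability weighted Wald interval with correct working models.
\end{abstract}

\section{Introduction}

Efficacy trials of COVID-19 vaccines were run while new variants were emerging, and a main question is whether vaccine efficacy (VE) depends on the infecting strain. Sieve analysis addresses this question by comparing the strains found in vaccine and placebo recipients (Gilbert, Self and Ashby, 1998). A strain is known only if the specimen is sequenced, and sequencing succeeds more often at higher viral load. Since the load can depend on both vaccination and strain, the sequenced cases are a biased sample of all cases.

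Heng, Sun and Gilbert (2022) treated this problem in a stratified cause-specific Cox model, using inverse probability weighted (IPW) and augmented IPW (AIPW) estimators. Three difficulties remain. First, weighting needs positivity, which fails at low load. Those authors pointed this out, and responded by making the cases below a load threshold a separate cause of failure. This changes the estimand. Second, their variance formulas need a correct parametric model for the sequencing probability. Third, their guarantees are asymptotic, whereas an effective vaccine leaves few sequenced cases in its own arm: their illustration has 25. None of these difficulties would arise if the investigator could sequence a random sample of cases. We show that the ordering by viral load is enough to recover such a sample, apart from an observed number of vacancies.

Earlier regression methods for missing causes include those of Goetghebeur and Ryan (1995), Gao and Tsiatis (2005), Hyun, Lee and Sun (2012), Nevo et al.\ (2018) and Bakoyannis, Zhang and Yiannoutsos (2020). All rest on large-sample theory. For means and treatment effects, Khan and Tamer (2010) showed that weak positivity slows convergence. Armstrong and Koles\'ar (2021) and Mou et al.\ (2023) developed optimal procedures without positivity under restrictions on the outcome regression. Qin et al.\ (2019) gave large-sample theory for monotone propensity models, and Heng, Shen and Guo (2026) gave asymptotic design-based inference with unknown propensities. Closest in spirit, Hore et al.\ (2025) obtained finite-sample tests of conditional independence from stochastic monotonicity alone. Our result is not tied to a hypothesis or an estimand, since it recovers a sampling design.

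The procedure is a form of substitution for nonrespondents, related to the sequential hot deck (Andridge and Little, 2010). It can be viewed as a queue whose arrivals are the sampled cases and whose services are the sequenced cases. For a stationary queue with independent services at a constant rate, the departures have the same law as the arrivals (Burke, 1956; Hsu and Burke, 1976). A version with uniformly placed arrivals and services on a circle appears in work on exclusion processes (Angel, 2006; Ferrari and Martin, 2007). Our main theorem is a one-sided extension of these identities to a fixed number of arrivals and services that are inhomogeneous and dependent. Fixing the number of arrivals matters, because it makes the number of vacancies observable.

Section 2 gives the model and the ordering assumption, and Section 3 describes the procedure. Section 4 states the reduction theorem and bounds the vacancies. Section 5 derives confidence intervals and tests for VE, and Section 6 gives two examples. Regularity conditions and all proofs are in the Appendix.

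\section{Cause-specific hazards and ordered missingness}

There are $n$ independent, identically distributed participants in $K$ strata. Let $T$ be the failure time and $V\in\{1,\dots,J\}$ the strain, where $J\ge2$. Let $Z=(Z_1,Z_2^T)^T$ be a $p$-vector of baseline covariates, with $Z_1$ the vaccine indicator. In stratum $k$ the hazard of strain $j$ is
\begin{equation}\label{cox}
\lambda_{kj}(t\mid z)=\lambda_{0kj}(t)\exp(\beta_j^Tz),\qquad \beta_j=(\alpha_j,\gamma_j^T)^T,
\end{equation}
with $\lambda_{0kj}$ unspecified. Then $VE_j=1-\exp(\alpha_j)$. Let $\beta$ be the stacked vector of the $\beta_j$.

Follow-up ends at $X=\min(T,C)$, where $C\le\tau$ is a censoring time. A \emph{case} is a participant with $\delta=1\{T\le C\}=1$. The viral load $A$ is observed for every case. The strain of case $i$ is observed when its sequencing indicator $R_i$ equals one. The \emph{complete data} are the stratum and $(X,\delta,Z,\delta A,\delta V)$ of every participant. A \emph{class} $(k,z)$ consists of the cases in stratum $k$ and arm $z$. Ties in load are broken by independent randomization, so we may take $A$ to be continuous in each class.

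\medskip
\noindent{\bf Condition O (ordered missingness).} Let $\mu$ be the joint law of the sequencing indicators given the complete data. Whenever cases $i$ and $i'$ are in the same class and $A_i\ge A_{i'}$,
\begin{equation}\label{order}
\mu(R_i=1,R_{i'}=0,R_{\rm rest}=y)\ \ge\ \mu(R_i=0,R_{i'}=1,R_{\rm rest}=y)\quad\text{for all }y.
\end{equation}

This is the property of being decreasing in transposition (Hollander, Proschan and Sethuraman, 1977). It holds, for example, if $R_i=1\{\epsilon_i\le f_{kz}(A_i)\}$ with each $f_{kz}$ nondecreasing and the $\epsilon_i$ exchangeable given the complete data. It therefore allows batch effects when specimens are allocated to batches at random. Results on interval length use the following special case.

\medskip
\noindent{\bf Condition M (monotone independent missingness).} Given the complete data, the $R_i$ are independent. A case at quantile $u$ of the load distribution of class $(k,z)$ is sequenced with probability $r_{kz}(u)$, where $r_{kz}:[0,1]\to[0,1]$ is nondecreasing.
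\medskip

The curves $r_{kz}$ are unknown. They may jump, tend to zero, or vanish below a detection limit. The stratum-specific logistic models in arm and load used by Heng, Sun and Gilbert (2022) are of this form once the direction of the load effect is given. Condition M does exclude a direct effect of strain on sequencing, and any effect of time or $Z_2$ other than through class and load. Neither condition restricts how the load depends on strain, arm, time or covariates.

\section{Substitution procedures}

\subsection{The substitution queue}

A \emph{list} is a set of cases from one class, numbered $1,\dots,N$ in decreasing order of load. We identify subsets with their indicator vectors. Draw an initial sample $I$ from the list, set $q_0=0$, and compute
\begin{equation}\label{queue}
D_i=R_i\,1\{q_{i-1}+I_i\ge1\},\qquad q_i=q_{i-1}+I_i-D_i,\qquad i=1,\dots,N.
\end{equation}
Thus each sampled case opens a request, and each sequenced case fills one request if any is open. All members of the \emph{retained set} $D$ have known strains. The number of \emph{vacancies} is $Q=q_N=|I|-|D|$. With several disjoint lists, we run one queue on each and let $D$ be the union of the retained sets.

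\subsection{Choice of lists and sampling fractions}\label{design}

The following choice gives optimal rates. Fix $\eta\in(0,1/3)$. Split the participants at random into two pilot samples of size $n_1=\lfloor\eta n\rfloor$ and a main sample of size $n_0=n-2n_1$.

In each class, rank the cases of the first pilot by increasing load. For $l=1,\dots,l_*$, let $u_l$ be the load of the $l^3$th sequenced case and let $t_l$ be its rank among all these cases. Here $l_*$ is the largest $l$ for which that case exists. Put $t_0=0$ and $d_l=l^3-(l-1)^3$. The points $u_l$ cut the main-sample cases of the class into lists $0,1,\dots,l_*$, numbered from low load to high. Cases in list $l$ enter $I$ independently with probability
\begin{equation}\label{pi}
\pi_{(0)}=1,\qquad \pi_{(l)}=(1-\eta)\,d_l/(t_l-t_{l-1})\quad(l\ge1).
\end{equation}
Write $\pi(\cdot)$ for this step function of the load, and $\pi_i$ for its value at case $i$. With $Q_{(l)}$ the number of vacancies in list $l$, define for the class
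\[
B_{kz}=\sum_l Q_{(l)}/\pi_{(l)},\qquad G_{kz}=\sum_i 1/\pi_i,\qquad L_{kz}=\max_l 1/\pi_{(l)},
\]
where $i$ runs over its main-sample cases. Put $B_k=\sum_zB_{kz}$, $G_k=\sum_zG_{kz}$, $B=\sum_kB_k$ and $L=\max_{k,z}L_{kz}$. All these quantities are observed.

\section{Properties of the substitution queue}

\subsection{Exact results}

Consider disjoint lists chosen without using the sequencing indicators of their own members. Let $\cG$ be generated by the complete data, the indicators of cases outside the lists, the number sequenced in each list, and any independent randomization used to choose the lists and sample sizes.

\begin{theorem}\label{main}
Assume Condition O. Given $\cG$ and the sequencing indicators, draw independent simple random samples of $\cG$-measurable sizes $m_l$ from the lists, and apply (\ref{queue}). On an extension of the probability space there is a set $S$ such that
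\begin{itemize}
\item[(i)] given $\cG$, the intersections of $S$ with the lists are independent simple random samples of sizes $m_l$;
\item[(ii)] $D\subseteq S$, so that $S\setminus D$ has exactly $Q_{(l)}$ members in list $l$.
\end{itemize}
\end{theorem}

The construction of $S$ depends on the unknown mechanism, but $S$ is never computed. The analyst knows its distribution and knows all its members except $Q_{(l)}$ in each list. Taking binomial sizes shows that if $I$ is a Bernoulli sample with probability $\pi_{(l)}$ in list $l$, then so is $S$. The proof uses only (\ref{order}) within each list. The theorem therefore applies to missing outcomes of any kind, and to lists that are chains in a partial order.

To assess the number of vacancies, fix the complete data of $N$ cases. A \emph{rule} is any randomized choice of a subset $D$ of the sequenced cases. Call it \emph{valid at rate $\pi$}, or \emph{at size $m$}, under a mechanism if $D$ can be coupled inside a Bernoulli$(\pi)$ sample, or inside a simple random sample of size $m$. Its \emph{loss} at rate $\pi$ is $\pi N-E|D|$. For the queue, the loss is the expected number of vacancies.

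\begin{theorem}\label{loss}
Let $0<\eta<1$.
\begin{itemize}
\item[(a)] Let the $R_i$ be independent with probabilities $r_1\ge\dots\ge r_N$. Every rule valid at rate $\pi$, even one that uses the $r_i$, has loss at least $\sum_i(\pi-r_i)_+$. The queue has loss at most
\[
\sum_i\{\pi/(1-\eta)-r_i\}_+ +1/\eta .
\]
\item[(b)] Let the cases carry a partial order whose largest antichain has $w$ members. Consider all independent mechanisms with $r_i\ge\varepsilon>0$ nondecreasing in this order, and let $\pi\le(1-\eta)\varepsilon$. Queues on a smallest partition into chains are valid at rate $\pi$ with loss at most $w/\eta$. Every rule valid at rate $\pi$ under all these mechanisms has loss at least $\pi(1-\varepsilon)w$ under one of them.
\item[(c)] Let a rule be valid at size $m$ under every ordered mechanism that sequences exactly $m$ cases of a list. For each such sequencing pattern, the rule retains all $m$ cases with probability no larger than the queue does.
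\end{itemize}
\end{theorem}

By (a), sampling at a rate slightly below the smallest sequencing probability costs a bounded expected number of vacancies, however long the list. Part (b) covers several ordered predictors, such as load and specimen age. For fixed $\varepsilon<1$, $\pi>0$ and $\eta$, the smallest worst-case loss is of order $w$. With no ordering $w=N$, and a fixed fraction of the sample is lost.

\subsection{Asymptotic results}

For a sequencing curve $r$, define
\begin{equation}\label{omega}
b=\max\Big\{u\le1:\ n\int_0^ur\le1\Big\},\qquad v=\int_b^1\frac1r,\qquad \omega_n(r)=b+(v/n)^{1/2}.
\end{equation}
Below quantile $b$, at most one sequenced case is expected among $n$ cases. Always $\omega_n(r)\ge n^{-1/2}$. For $r(u)=u^a$, the order of $\omega_n(r)$ is $n^{-1/2}$ if $a<1$, $(\log n/n)^{1/2}$ if $a=1$, and $n^{-1/(1+a)}$ if $a>1$. If $r$ vanishes on an interval, $\omega_n(r)$ does not tend to zero.

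Condition A is stated in the Appendix. It requires independent censoring, $|Z|\le\kappa$, a compact parameter set $\Theta$, and nondegenerate risk sets and event rates. The constants $J,K,p,\eta$ and those of Condition A are held fixed.

\begin{theorem}\label{rates}
Under Conditions A and M, uniformly over all laws and sequencing curves,
\[
B_{kz}+L_{kz}+G_{kz}^{1/2}=O_p\{n\,\omega_n(r_{kz})\}.
\]
For a fixed law with $\int_0^11/r_{kz}<\infty$, we have $B_{kz}+L_{kz}=o_p(n^{1/2})$ and, on the quantile scale,
\begin{equation}\label{lone}
\int_0^1\Big|\frac1{\pi(u)}-\frac1{(1-\eta)r_{kz}(u)}\Big|\,du=o_p(1).
\end{equation}
In that case the fraction of the sequenced main-sample cases of the class that is retained tends to $1-\eta$ in probability.
\end{theorem}

\section{Inference for vaccine efficacy}

\subsection{Confidence intervals}

Let $\bar Z_k(t,\beta_j)$ be the mean of $Z$ over the main-sample participants at risk at time $t$ in stratum $k$, with weights $\exp(\beta_j^TZ)$. For a case $i$ in stratum $k$, let $H_i(j,\beta)\in\mathbb R^{Jp}$ have $j$th block $Z_i-\bar Z_k(T_i,\beta_j)$ and all other blocks zero. The complete-data partial likelihood score is $\sum_iH_i(V_i,\beta)$.

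Let $W=(k,T,Z,A)$, and let $g(j\mid W)$ be any working distribution for the strain, fitted on the first pilot. Following Robins, Rotnitzky and Zhao (1994), put $\bar H_i(\beta)=\sum_jg(j\mid W_i)H_i(j,\beta)$ and
\begin{equation}\label{xi}
\widehat\xi_i(\beta)=\bar H_i(\beta)+\frac{D_i}{\pi_i}\{H_i(V_i,\beta)-\bar H_i(\beta)\}.
\end{equation}
By Theorem \ref{main}, the $\pi_i$ are the exact inclusion probabilities of $S$, however poorly the pilot estimates the mechanism. Let $\widehat U_k(\beta)$ be the sum of (\ref{xi}) over the main-sample cases of stratum $k$, and let $\widehat U=\sum_k\widehat U_k$. Define
\[
\cC(\alpha)=\Big\{\beta\in\Theta:\ |\widehat U_k(\beta)|\le4\kappa B_k+\kappa\{20K(n+G_k)/\alpha\}^{1/2}\ \text{for all }k\Big\}.
\]
Its projections give simultaneous intervals for all $VE_j$ and all ratios $(1-VE_i)/(1-VE_j)$. Let
\[
\omega_n=\min_k\max_z\omega_n(r_{kz}).
\]

\begin{theorem}\label{ci}
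\begin{itemize}
\item[(a)] Under Conditions (A.1) and O, $P\{\beta\in\cC(\alpha)\}\ge1-\alpha$ for every $n$.
\item[(b)] Under Conditions A and M, $\sup_{\beta'\in\cC(\alpha)}|\beta'-\beta|=O_p(\omega_n)$, uniformly over all laws and sequencing curves.
\item[(c)] Suppose that $\kappa>1$, that $0$ is interior to $\Theta$, and that $c_0$ in (A.2) is small enough. For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Fix any $n$ and any curves $r_{kz}$. Let an interval for $\alpha_1$, or for $\alpha_1-\alpha_2$, have coverage $1-\alpha$ under all laws satisfying Conditions A and M with these curves. Then under one such law its length is at least $c_\varepsilon\omega_n$ with probability at least $1-2\alpha-\varepsilon$.
\end{itemize}
\end{theorem}

Thus, under Conditions A and M, knowledge of the sequencing curves would not improve the minimax order.

We next sharpen the constant for a contrast $c^T\beta$, $c\ne0$. We use the device of Berger and Boos (1994) for nuisance parameters, and the idea of Romano and Wolf (2000) of correcting a normal approximation by an explicit error bound. Run the queue on the second pilot with the same $\pi$ and $g$, using that pilot's own risk sets. From it compute a minimizer $\tilde\beta$ of $|\sum_i\widehat\xi_i|$ over $\Theta$, and
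\[
\tilde\Sigma=\frac1{n_1}\sum_i\frac{D_i}{\pi_i}H_i(V_i,\tilde\beta)^{\otimes2},\qquad
\tilde e=\tilde\Sigma^{-1}c,\qquad
s^2=\frac{n_0}{n_1}\sum_i\{\tilde e^T\widehat\xi_i(\tilde\beta)\}^2 .
\]
Fix $\zeta>0$ with $\alpha'=\alpha-\zeta-8\zeta^{1/4}>0$, and let $z_a$ be the upper $a$ quantile of $N(0,1)$. In the main sample put $h=6\kappa|\tilde e|(L+B)$. Delete from $\cC(\zeta)$ each $\beta$ that satisfies all of
\begin{equation}\label{delete}
h\le\zeta^2s,\qquad
\Big|\sum_i\{\tilde e^T\widehat\xi_i(\beta)\}^2-s^2\Big|\le\frac{\zeta s^2}2,\qquad
|\tilde e^T\widehat U(\beta)|>z_{\alpha'/2}\,s+h .
\end{equation}
Delete nothing if $\tilde\Sigma$ is singular or $s=0$. Let $\cC_c$ be the smallest interval containing the remaining values of $c^T\beta$.

For the benchmark, let $H^\circ$ be $H_i(V_i,\beta)$ with $\bar Z_k$ replaced by its limit. Put $\Sigma=E\{\delta (H^\circ)^{\otimes2}\}$ and $e=\Sigma^{-1}c$. With $r$ the sequencing probability of the case, let
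\[
\sigma^2=e^T\Sigma e+E\{\delta(1/r-1)\operatorname{Var}(e^TH^\circ\mid W,\delta=1)\}.
\]
Under positivity, this is the asymptotic variance for $c^T\beta$ of the AIPW estimator of Heng, Sun and Gilbert (2022) when both working models are correct.

\begin{theorem}\label{sharp}
Under Conditions (A.1) and M, $P(c^T\beta\in\cC_c)\ge1-\alpha$ for every $n$. Suppose also that the law is fixed and satisfies (A.2), that $\int_0^11/r_{kz}<\infty$ for all classes, and that $g(j\mid W)\to P(V=j\mid W,\delta=1)$ in probability for a new case. Then
\[
n^{1/2}\operatorname{length}(\cC_c)\le\frac{2z_{\alpha'/2}\,\sigma}{\{(1-\eta)(1-2\eta)\}^{1/2}}+o_p(1).
\]
\end{theorem}

The requirement on $g$ restricts the method and not the law. Since $r>0$ almost everywhere, it is met by a universally consistent nearest-neighbour rule fitted to the sequenced pilot cases (Stone, 1977). Given $\varepsilon>0$, we can choose $\eta$ and $\zeta$, independently of the law, so that the limit is at most $1+\varepsilon$ times the Wald length $2z_{\alpha/2}\sigma$. The comparison is with AIPW, and we make no claim about the semiparametric bound of model (\ref{cox}). The numerical constants in $\cC(\alpha)$ and (\ref{delete}) are conservative, and the refinement takes effect only in very large samples.

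\subsection{Testing strain-specific vaccine efficacy}

A \emph{completion} of $D$ adds $Q_{(l)}$ further cases from each list $l$ and assigns them arbitrary strains. The set $S$ with its true strains is one completion, so Theorem \ref{main} gives the following.

\begin{corollary}\label{tests}
Assume Condition O. Suppose that the lists and sample sizes are chosen without using sequencing outcomes. If a $p$-value is valid for the study in which strains are measured on these simple random samples, then its maximum over all completions of $D$ is valid.
\end{corollary}

This involves no normal approximation and no loose constants, so it suits small trials. Consider one stratum, with one list for each arm and sample sizes that depend only on the case counts. Take the null hypothesis that, given the arms of the cases, their strains are independent and identically distributed. It holds in (\ref{cox}) when the $\beta_j$ are equal and the baselines are proportional. For $J=2$, the largest Fisher $p$-value among the $(Q_0+1)(Q_1+1)$ completed tables is valid, where $Q_z$ counts the vacancies in arm $z$. To reduce dependence on the initial draw, one may repeat it and report twice the average $p$-value (Vovk and Wang, 2020).

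In the general model, reject a hypothesis when $\cC(\alpha)$ contains no $\beta$ satisfying it. This covers $H_{A0}$: $VE_j\le VE_0$ for all $j$, and $H_{B0}$: $VE_1=\dots=VE_J$. Under the conditions of Theorem \ref{ci}(a), the familywise error rate over any collection of such hypotheses is at most $\alpha$. Under those of Theorem \ref{ci}(b), the power tends to one when the distance of $\beta$ from the null set, divided by $\omega_n$, tends to infinity.

\section{Two examples}

The first example illustrates Theorem \ref{main}. Take $N=3$ and $m=2$. Let the sequenced set be $\{1,2\}$, $\{1,3\}$ or $\{2,3\}$ with probabilities $1/2$, $1/3$ and $1/6$. Running (\ref{queue}) on the three possible initial samples gives the first two rows below.
\begin{center}
\begin{tabular}{l|cccccc}
$D$&$\{1,2\}$&$\{1\}$&$\{1,3\}$&$\{3\}$&$\{2,3\}$&$\{2\}$\\
Probability&$1/6$&$1/6$&$2/9$&$1/9$&$1/6$&$1/6$\\ \hline
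$S$&$\{1,2\}$&$\{1,2\}$&$\{1,3\}$&$\{1,3\}$&$\{2,3\}$&$\{2,3\}$
\end{tabular}
\end{center}
With the choice in the last row, each pair has probability $1/3$.

The second example shows why low-load cases are kept in the estimand. Suppose that the vaccine halves the hazard of each of two strains. Suppose that all loads exceed a threshold, except for a random half of the strain-2 cases in the vaccine arm. If low load is treated as a third cause, the two efficacies become 50\% and 75\%. A consistent test then finds a sieve effect with probability tending to one, although protection against disease is the same for both strains.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\noindent{\bf Condition A}
\begin{itemize}
\item[(A.1)] Model (\ref{cox}) holds with baselines integrable on $[0,\tau]$, and $\beta$ lies in a known compact convex set $\Theta$. The Euclidean norm of $Z$ is at most a known $\kappa$. The censoring time is independent of $(T,V,A)$ given the stratum and $Z$.
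\item[(A.2)] For some $c_0>0$ and all $k,j$, we have $\int_0^\tau\lambda_{0kj}\ge c_0$, and the smallest eigenvalue of $E[1\{\text{stratum }k,\ X=\tau\}\{(1,Z^T)^T\}^{\otimes2}]$ is at least $c_0$.
\end{itemize}
Under Condition A, each arm of each stratum is at risk at $\tau$ with probability at least $c_0$. Hence the probability of being a strain-$j$ case in class $(k,z)$ is bounded away from zero. Below, $C_1$ denotes a constant that may change from line to line.

\subsection*{Proof of Theorem \ref{main}}

Call a law $\mu$ on $\{0,1\}^N$ \emph{ordered} if moving a one to an earlier empty position never decreases the probability of a word.

\begin{lemma}\label{key}
Let $R$ have an ordered law, and let $I$ be an independent uniform subset of size $m$. Then $E\varphi(D)\le E\varphi(I)$ for every set function $\varphi$ that is nondecreasing under inclusion.
\end{lemma}

\noindent\emph{Proof.} Let $D^q(I,R)$ be the output of (\ref{queue}) started from $q_0=q$. Since $q_i=(q_{i-1}+I_i-R_i)_+$, this set increases with $q$. It equals $R$ once $q\ge|R|$. Define polynomials in $x$ by
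\[
a_q(R)=\sum_{I\subseteq\{1,\dots,N\}}x^{|I|}\varphi\{D^q(I,R)\},\qquad \Delta_q(R)=a_q(R)-a_{q-1}(R).
\]
Then $\Delta_q(R)$ has nonnegative coefficients, and it vanishes for $q>|R|$. Let $\partial^qR$ be $R$ with its first $q$ ones changed to zeros, and put
\[
\Phi_N(\mu,\varphi)=\sum_R\Big\{\mu(R)a_0(R)+\sum_{q=1}^{|R|}x^q\mu(\partial^qR)\Delta_q(R)\Big\}.
\]
Write $\preceq$ for coefficientwise inequality. We claim that
\begin{equation}\label{claim}
\Phi_N(\mu,\varphi)\preceq\sum_Sx^{|S|}\varphi(S).
\end{equation}
The lemma follows on dropping the terms with $q\ge1$ and comparing coefficients of $x^m$.

We prove (\ref{claim}) by induction on $N$. For $N=0$ both sides equal $\varphi(\emptyset)$. For $N\ge1$, fix a word $y$ of length $N-1$. For $d=0,1$, let $\varphi_d$ be $\varphi$ with its first coordinate set to $d$. Let $a_q^d$ and $\Delta_q^d$ be the polynomials formed from $\varphi_d$ and $y$. The first step of the queue gives
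\begin{align*}
a_q(0y)&=a_q^0+xa_{q+1}^0\quad(q\ge0),\\
a_0(1y)&=a_0^0+xa_0^1,\\
a_q(1y)&=a_{q-1}^1+xa_q^1\quad(q\ge1).
\end{align*}
Put $\mu_q=\mu(0\,\partial^qy)$ for $0\le q\le|y|$. Note that $\partial^q(0y)=\partial^{q+1}(1y)=0\,\partial^qy$. The word $0y$ therefore contributes to $\Phi_N$ the amount
\[
\mu_0(a_0^0+xa_1^0)+\sum_{q=1}^{|y|}x^q\mu_q(\Delta_q^0+x\Delta_{q+1}^0),
\]
and the word $1y$ contributes
\[
\mu(1y)(a_0^0+xa_0^1)+x\mu_0(a_0^1-a_0^0+x\Delta_1^1)+x\sum_{q=1}^{|y|}x^q\mu_q(\Delta_q^1+x\Delta_{q+1}^1).
\]
Let $\mu'(y)=\mu(0y)+\mu(1y)$, which is again an ordered law. Because $\Delta^d_{|y|+1}=0$, the two contributions sum to
\[
\mu'(y)(a_0^0+xa_0^1)+\sum_{q=1}^{|y|}x^q(\mu_q+\mu_{q-1})(\Delta_q^0+x\Delta_q^1).
\]
Moving the first one of $0\,\partial^{q-1}y$ to the front gives $1\,\partial^qy$. Hence $\mu_{q-1}\le\mu(1\,\partial^qy)$, and so $\mu_q+\mu_{q-1}\le\mu'(\partial^qy)$. Summing over $y$,
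\[
\Phi_N(\mu,\varphi)\preceq\Phi_{N-1}(\mu',\varphi_0)+x\,\Phi_{N-1}(\mu',\varphi_1).
\]
Both $\varphi_0$ and $\varphi_1$ are nondecreasing, so the induction hypothesis gives (\ref{claim}). \eop

Now condition on $\cG$. Exchanging two indicators within a list changes neither the list totals nor any indicator outside that list. By (\ref{order}), the law of the indicators in a list, given $\cG$ and all other indicators, is ordered. Let $\varphi$ be a nondecreasing function of the union of the retained sets. Condition on the indicators and initial samples outside one list. By Lemma \ref{key}, replacing the retained set of that list by its initial sample does not decrease $E\varphi$. Doing this for each list in turn gives
\[
E\{\varphi(D)\mid\cG\}\le E\{\varphi(I)\mid\cG\}.
\]
By Strassen (1965), if two laws on a finite partially ordered set are so ordered for every nondecreasing function, they have a coupling in which the first variable is at most the second. Draw $S$ from the conditional law of the second variable given that the first equals $D$. The couplings form a polytope, so a measurable choice is available. Then $D\subseteq S$, and $S$ has the conditional law of $I$. \eop

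\subsection*{Proof of Theorem \ref{loss}}

(a) A valid rule has $P(i\in D)\le\min(\pi,r_i)$, which gives the lower bound. For the queue, $Q=\max_{0\le l\le N}\sum_{i>l}(I_i-R_i)$. Put $\theta=1/(1-\eta)$ and $h_i=(\theta\pi-r_i)_+$. Since $\log\theta\ge\eta$,
\[
E\theta^{I_i-R_i}\le\exp\{\eta(\theta\pi-r_i)\}\le\theta^{h_i}.
\]
The products of $\theta^{I_i-R_i-h_i}$, taken from $i=N$ downwards, form a nonnegative supermartingale. The maximal inequality gives $P(Q\ge\sum_ih_i+y)\le\theta^{-y}\le e^{-\eta y}$ for $y>0$. Integrate over $y$.

(b) A finite partially ordered set whose largest antichain has $w$ members can be partitioned into $w$ chains (Dilworth, 1950). Theorem \ref{main} and part (a) give validity and the upper bound. For the lower bound, fix an antichain of size $w$. Set $r_i=1$ for cases strictly above one of its members, and $r_i=\varepsilon$ otherwise. For a member $i$ of the antichain, raising $r_i$ alone to one gives another admissible mechanism $P_i$. Since $i\in D$ requires $R_i=1$, we have $P(i\in D)=\varepsilon P_i(i\in D)\le\varepsilon\pi$. Every other case is retained with probability at most $\pi$. Summing gives the bound.

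(c) Fix a pattern $R^*$ with $m$ ones. Let $\mathcal F$ be the family of sets of size $m$ whose $i$th element is no later than that of $R^*$, for every $i$. The uniform law on $\mathcal F$ is ordered. Validity under this law gives $P(D=R^*\mid R=R^*)/|\mathcal F|\le1/\binom Nm$. At pattern $R^*$, the queue returns $R^*$ exactly when $I\in\mathcal F$, so it attains this bound. \eop

\subsection*{Proof of Theorem \ref{rates}}

Fix a class and write $r=r_{kz}$. The design uses only ranks, so take the load to be uniform on $(0,1)$. Set $u_0=0$ and $u_{l_*+1}=1$. Condition on the number $\nu$ of first-pilot cases in the class. With probability tending to one uniformly, $n/C_1\le\nu\le n$. Let $N(u)$ count the sequenced pilot cases with load at most $u$. It is binomial with mean $\Gamma(u)=\nu\int_0^ur$. Note that $\Gamma(u)/u$ is nondecreasing, $r(u)\ge\Gamma(u)/(\nu u)$, and $nb\ge1$.

\emph{Step 1: a good event.} Given $\varepsilon>0$, there is $l_0\ge3$, depending only on $\varepsilon$ and $\eta$, such that $l_0^{-1/4}\le\eta/2$ and the following hold with probability at least $1-\varepsilon$:
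\begin{gather}
\Big|\sum_{t_{l-1}<i\le t_l}r(A_{(i)})-d_l\Big|\le l^{-1/4}d_l\qquad(l_0\le l\le l_*),\label{gone}\\
\Gamma(u)/4\le N(u)\le4\Gamma(u)\qquad\text{whenever }\max\{N(u),\Gamma(u)\}\ge l_0.\label{gtwo}
\end{gather}
Here the $A_{(i)}$ are the ordered pilot loads.

For (\ref{gone}), condition on these loads and append cases with $r=1$, so that each $t_l$ is a bounded stopping time. The difference in (\ref{gone}) is then a martingale increment with variance at most $d_l$. Since $d_l\ge l^2$, Chebyshev's inequality bounds the failure probability at $l$ by $l^{-3/2}$, which is summable.

For (\ref{gtwo}), apply Chebyshev's inequality to $|N-\Gamma|>\Gamma/2$ at the points where $\Gamma=2^i$, $i\ge i_0$, and at $u=1$ if $\Gamma(1)\ge2^{i_0}$. For large $i_0$ the total probability is below $\varepsilon/3$. Monotonicity then gives (\ref{gtwo}) wherever $\Gamma\ge2^{i_0}$. For large $l_0\ge2^{i_0}$, Markov's inequality gives $N<l_0$ wherever $\Gamma<2^{i_0}$, except with probability $\varepsilon/3$.

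Work on this event, with constants allowed to depend on $l_0$. Call list $l$ \emph{high} if $l_0\le l\le l_*$, and \emph{low} otherwise.

\emph{Step 2: low lists.} If $b<1$ then $\Gamma(b)=\nu/n$, so $u\le C_1b\max\{1,\Gamma(u)\}$ for all $u$. This is trivial if $b=1$. By (\ref{gtwo}), the low lists lie in $(0,C_1b]$. That interval contains $O_p(nb)$ pilot and main-sample cases. As $1/\pi_{(l)}\le2t_l$ for $l\ge1$, we obtain
\begin{equation}\label{low}
\sum_{\rm low}1/\pi_{(l)}=O_p(nb),\qquad\int_{\rm low}1/\pi=O_p(nb^2).
\end{equation}
Vacancies cannot exceed the initial sample size, so the conditional mean of $Q_{(l)}/\pi_{(l)}$ is at most the length of list $l$. The low lists thus contribute $O_p(nb)$ to $B_{kz}$.

\emph{Step 3: high lists.} For a high list, (\ref{gone}) gives
\begin{equation}\label{sandwich}
\frac{r(u_{l-1})}3\le\frac{(1-\eta)r(u_{l-1})}{1+l^{-1/4}}\le\pi_{(l)}\le\frac{(1-\eta)r(u_l)}{1-l^{-1/4}}\le(1-\eta/2)r(u_l).
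\end{equation}
All its cases have sequencing probability at least $r(u_l)$. By Theorem \ref{loss}(a) with $\eta/2$ in place of $\eta$, the conditional mean of $Q_{(l)}$ is at most $2/\eta$. To bound $B_{kz}$ and $L_{kz}$, it remains to bound $\Psi=\sum_{\rm high}1/\pi_{(l)}$.

By (\ref{gtwo}), $\Gamma(u_{l-1})$ lies between $(l-1)^3/4$ and $4(l-1)^3$. Hence $b<u_{l-1}\le C_1l^3b$ and $1/r(u_{l-1})\le C_1nu_{l-1}/l^3$. The Cauchy--Schwarz inequality gives $(u-b)^2\le\{\Gamma(u)/\nu\}\int_b^u1/r$ for $u>b$. Therefore
\begin{equation}\label{psi}
\Psi\le C_1nb+C_1n^{1/2}\sum_{l\ge1}l^{-3/2}\Big(\int_b^{\min(1,C_1l^3b)}\frac1r\Big)^{1/2}\le C_1n\,\omega_n(r).
\end{equation}

Also $\Gamma(u_{l+1})\le4(l+1)^3\le128\,\Gamma(u_{l-1})$, so $u_{l+1}\le128u_{l-1}$. On the high lists it follows that
\begin{equation}\label{dom}
1/\pi(u)\le3/r\{\max(b,u/128)\}.
\end{equation}
High lists exist only if $b<1$, and then $r(b)\ge1/(nb)$. With (\ref{low}), this gives $\int_0^11/\pi=O_p(nb^2+v)$. Since $E(G_{kz}\mid\text{pilot})\le n\int_0^11/\pi$, the first assertion follows.

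\emph{Step 4: integrable $1/r$.} Now $b\to0$ and $nb^2\le\int_0^b1/r\to0$. Dominated convergence in (\ref{psi}) gives $B_{kz}+L_{kz}=o_p(n^{1/2})$.

Let $u\in(0,1)$ be a continuity point of $r$, lying in list $l$. By the Glivenko--Cantelli theorem, $N/\nu$ converges uniformly to the strictly increasing function $\int_0^\cdot r$. Consecutive values of $N(u_l)$ differ by $O(n^{2/3})$. Hence $l\to\infty$ and $u_{l-1},u_l\to u$ in probability. By (\ref{sandwich}), $\pi(u)\to(1-\eta)r(u)$ in probability. The integrable bound $3/r(u/128)$ from (\ref{dom}), together with (\ref{low}), gives (\ref{lone}).

Finally, the class has at most $B_{kz}=o_p(n)$ vacancies, and $\int\pi\to(1-\eta)\int r$ in probability. The law of large numbers gives the retained fraction. \eop

\subsection*{Proof of Theorem \ref{ci}}

Apply Theorem \ref{main} to the main sample. Given the complete data and the pilots, the $S_i$ are independent Bernoulli$(\pi_i)$ variables. Define $\xi_i$, $U_k$ and $U$ by putting $S_i$ in place of $D_i$ in (\ref{xi}). Since $|H_i|\le2\kappa$,
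\begin{equation}\label{erase}
\sup_\Theta|\widehat U_k-U_k|\le4\kappa B_k,\qquad|\xi_i|,\ |\widehat\xi_i|\le6\kappa/\pi_i .
\end{equation}
Write $U_k=U_k^F+U_k^S$, where
\[
U_k^F(\beta)=\sum_iH_i(V_i,\beta),\qquad U_k^S(\beta)=\sum_i(S_i/\pi_i-1)\{H_i(V_i,\beta)-\bar H_i(\beta)\}.
\]

(a) At the true $\beta$, $U_k^F$ is the final value of the partial likelihood score martingale, so $E|U_k^F|^2\le4\kappa^2n$. Given the complete data and the pilots, $U_k^S$ has mean zero and second moment at most $16\kappa^2G_k$. Hence $E\{|U_k|^2/(n+G_k)\}\le20\kappa^2$. Markov's inequality, a union bound over $k$, and (\ref{erase}) prove coverage.

(b) The matrix $-\partial U_k^F/\partial\beta$ is block diagonal. Its $j$th block is the sum, over the strain-$j$ cases, of the weighted covariance of $Z$ in the risk set. Every risk set contains the participants with $X=\tau$, and the weights are bounded above and below on $\Theta$. By (A.2), with probability tending to one uniformly, these covariances have eigenvalues at least $1/C_1$ and each strain has at least $n/C_1$ cases. By convexity of $\Theta$,
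\[
|U_k^F(\beta')-U_k^F(\beta)|\ge n|\beta'-\beta|/C_1\qquad(\beta'\in\Theta).
\]

The derivatives of $\bar Z_k$ in $\beta_j$ are cumulants of distributions on $\{|z|\le\kappa\}$, so those of any fixed order are bounded. Each derivative of $U_k^S$ of order at most $Jp+1$ thus has conditional second moment at most $C_1G_k$. Sobolev's inequality on a ball containing $\Theta$ gives
\begin{equation}\label{sob}
\sup_\Theta\big(|U_k^S|+|\partial U_k^S/\partial\beta|\big)=O_p(G_k^{1/2}).
\end{equation}
Combining these bounds, for each $k$,
\[
\sup_{\beta'\in\cC(\alpha)}n|\beta'-\beta|=O_p\{B_k+(n+G_k)^{1/2}\}.
\]
Apply Theorem \ref{rates} in the stratum that attains the minimum in $\omega_n$.

(c) For each curve $r$ there is a function $f:[0,1]\to[0,1]$ with $n\int rf^2\le1$ and $\int f\ge\omega_n(r)/2$. If $b\ge(v/n)^{1/2}$, take $f=1_{[0,b]}$. Otherwise take $f=1_{(b,1]}/\{r(nv)^{1/2}\}$, which is at most one because $r\ge1/(nb)$ on $(b,1]$. In particular $\omega_n\le2$.

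Let $z_k$ be an arm that maximizes $\omega_n(r_{kz})$, and put $s_k=2z_k-1$. Fix a small $a\le1/2$, and define $\Delta$ by $\tanh\Delta=a\omega_n/2$. Rescaling $f$ gives functions $f_k$ with
\[
0\le f_k\le a,\qquad\int f_k=\tanh\Delta,\qquad n\int r_{kz_k}f_k^2\le a^2 .
\]

Define two laws $P_\pm$ as follows. Stratum, arm and $Z_2$ are independent with fixed nondegenerate laws, and $C=\tau$. All cause-specific hazards equal one, except that in class $(k,z_k)$ strains 1 and 2 have hazards $\exp(\pm s_k\Delta)$ and $\exp(\mp s_k\Delta)$. Then (\ref{cox}) holds with $\alpha_1=-\alpha_2=\pm\Delta$ and all other coefficients zero. Condition A holds for small $a$ and $c_0$.

To specify the loads, first generate the data with strains 1 and 2 merged, and give each case an independent uniform load quantile $u$. In class $(k,z_k)$, assign a merged case to strain 1 with probability $\{1\pm s_kf_k(u)\}/2$. Elsewhere use probability $1/2$. This yields the stated hazards, because $\int f_k=\tanh\Delta$.

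The observed laws differ only in the labels 1 and 2 of sequenced cases. Their Kullback--Leibler divergence is at most
\[
n\max_k\int r_{kz_k}f_k\log\frac{1+f_k}{1-f_k}\le3a^2 .
\]
By Pinsker's inequality their total variation distance is at most $2a$. Under $P_+$, a valid interval therefore contains both parameter values with probability at least $1-2\alpha-2a$. These values differ by at least $2\Delta\ge a\omega_n$. Take $a\le\varepsilon/2$. \eop

\subsection*{Proof of Theorem \ref{sharp}}

The next lemma is a form of Lindeberg's argument.

\begin{lemma}\label{clt}
Let $x_1,\dots,x_n$ be martingale differences with $|x_i|\le\zeta^2$, where $0<\zeta\le1/2$. Let $Y$ be standard normal. For $z>0$,
\[
P\Big(\Big|\sum x_i\Big|>z,\ \Big|\sum x_i^2-1\Big|\le\zeta\Big)\le P(|Y|>z)+8\zeta^{1/4}.
\]
\end{lemma}

\noindent\emph{Proof.} Stop when the sum of squares first exceeds $1+\zeta$. The stopped sum of squares is at most $1+2\zeta$, and no stopping occurs on the event in question. For $0\le t\le1+2\zeta$, let
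\[
f(y,t)=P\{|y+(1+3\zeta-t)^{1/2}Y|>z-\zeta^{1/4}\}.
\]
Then $f_t=-f_{yy}/2$. Differentiating the normal density gives $|\partial_y^mf|\le\zeta^{-m/2}(m!)^{1/2}/2$ for $m\ge1$. For $|x|\le\zeta^2$, Taylor's theorem yields
\[
|f(y+x,t+x^2)-f(y,t)-xf_y(y,t)|\le\tfrac23|x|^3\sup|\partial_y^3f|+\tfrac18x^4\sup|\partial_y^4f|\le\zeta^{1/2}x^2 .
\]
So $f$, evaluated at the stopped sum and sum of squares, has mean at most $f(0,0)+2\zeta^{1/2}$. On the event, Chebyshev's inequality gives $f\ge1-4\zeta^{1/2}$. Finally, $f(0,0)\le P(|Y|>z)+\zeta+\zeta^{1/4}$. Adding the error terms proves the lemma. \eop

\emph{Coverage.} Condition on the pilots. By Condition M and Theorem \ref{main}, the main-sample participants, with their $S_i$, are independent and follow (\ref{cox}). Reveal $(V_i,A_i,S_i)$ at the failure time of case $i$. Averaging $\xi_i$ over $S_i$ gives $H_i(V_i,\beta)$. So at the true $\beta$ the cumulative sum of the $\xi_i$ has the same compensator as the partial likelihood score, namely zero. In order of failure, and padded with zeros, the variables $x_i=\tilde e^T\xi_i/s$ are martingale differences.

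If $6\kappa|\tilde e|L>\zeta^2s$, an event determined by the pilots, nothing is deleted. Otherwise $|x_i|\le\zeta^2$. By (\ref{erase}),
\begin{equation}\label{qv}
|\tilde e^T(\widehat U-U)|\le h,\qquad
\Big|\sum_i\{(\tilde e^T\widehat\xi_i)^2-(\tilde e^T\xi_i)^2\}\Big|\le36\kappa^2|\tilde e|^2LB\le h^2 .
\end{equation}
Thus (\ref{delete}) implies the event of Lemma \ref{clt} with $z=z_{\alpha'/2}$. The true $\beta$ satisfies (\ref{delete}) with probability at most $\alpha-\zeta$. It lies outside $\cC(\zeta)$ with probability at most $\zeta$.

\emph{Length.} Here $\omega_n=O(n^{-1/2})$. By Theorem \ref{rates}, $B+L=o_p(n^{1/2})$ and $G_k=O_p(n)$, both in the main sample and in the second pilot. The proof of Theorem \ref{ci}(b) shows that $\tilde\beta$ and all points of $\cC(\zeta)$ lie within $O_p(n^{-1/2})$ of $\beta$. The means $\bar Z_k$ converge uniformly, and $-n_0^{-1}\sum_k\partial U_k^F/\partial\beta\to\Sigma$ in probability, uniformly on shrinking neighbourhoods of $\beta$ (Andersen and Gill, 1982).

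In $\tilde\Sigma$, replacing $D_i$ by $S_i$ costs $O_p(B/n)$, and replacing $S_i/\pi_i$ by one costs $O_p(n^{-1/2})$. Hence $\tilde\Sigma\to\Sigma$ and $\tilde e\to e$ in probability, and $h=o_p(n^{1/2})$.

Consider $n_0^{-1}\sum_i\{\tilde e^T\xi_i(\beta')\}^2$. Replace $\tilde e$, $\beta'$ and $\bar Z_k$ by their limits. Since $\sum_iS_i/\pi_i^2=O_p(n)$, the change is $o_p(1)$ uniformly over $\beta'\in\cC(\zeta)$. Given the first pilot, the result is an average over participants of independent, identically distributed nonnegative terms bounded by $C_1L^2=o_p(n)$. By (\ref{lone}), the consistency of $g$, and dominated convergence, their mean tends in probability to
\[
\sigma_\eta^2=E\Big[\delta\{E(e^TH^\circ\mid W,\delta=1)\}^2+\frac{\delta\operatorname{Var}(e^TH^\circ\mid W,\delta=1)}{(1-\eta)r}\Big].
\]
This satisfies $0<\sigma^2\le\sigma_\eta^2\le\sigma^2/(1-\eta)$. The conditional variance of the average is $O_p(L^2/n)=o_p(1)$, so the average also tends to $\sigma_\eta^2$. The same argument and (\ref{qv}) in the second pilot give $s^2/n_0\to\sigma_\eta^2$.

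By (\ref{qv}), the first two inequalities of (\ref{delete}) now hold on all of $\cC(\zeta)$ with probability tending to one. Every remaining $\beta'$ then satisfies $|\tilde e^T\widehat U(\beta')|\le z_{\alpha'/2}s+h$. By (\ref{sob}) and (\ref{qv}), uniformly on $\cC(\zeta)$,
\[
\tilde e^T\widehat U(\beta')=\tilde e^TU(\beta)-n_0c^T(\beta'-\beta)+o_p(n^{1/2}).
\]
The length of $\cC_c$ is therefore at most $2z_{\alpha'/2}\sigma_\eta n_0^{-1/2}+o_p(n^{-1/2})$. Since $n_0/n\to1-2\eta$, the theorem follows. \eop

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.

Andridge, R. R. and Little, R. J. A. (2010). A review of hot deck imputation for survey non-response. \emph{Int. Statist. Rev.} 78, 40--64.

Angel, O. (2006). The stationary measure of a 2-type totally asymmetric exclusion process. \emph{J. Combin. Theory A} 113, 625--635.

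Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2020). Semiparametric regression and risk prediction with competing risks data under missing cause of failure. \emph{Lifetime Data Anal.} 26, 659--684.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Burke, P. J. (1956). The output of a queuing system. \emph{Oper. Res.} 4, 699--704.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. \emph{Ann. Math.} 51, 161--166.

Ferrari, P. A. and Martin, J. B. (2007). Stationary distributions of multi-type totally asymmetric exclusion processes. \emph{Ann. Probab.} 35, 807--832.

Gao, G. and Tsiatis, A. A. (2005). Semiparametric estimators for the regression coefficients in the linear transformation competing risks model with missing cause of failure. \emph{Biometrika} 92, 875--891.

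Gilbert, P. B., Self, S. G. and Ashby, M. A. (1998). Statistical methods for assessing differential vaccine protection against human immunodeficiency virus types. \emph{Biometrics} 54, 799--814.

Goetghebeur, E. and Ryan, L. (1995). Analysis of competing risks survival data when some failure types are missing. \emph{Biometrika} 82, 821--833.

Heng, F., Sun, Y. and Gilbert, P. B. (2022). Estimation and hypothesis testing of strain-specific vaccine efficacy with missing strain types with applications to a COVID-19 vaccine trial. arXiv preprint.

Heng, S., Shen, Y. and Guo, Z. (2026). Propensity score propagation: a general framework for design-based inference with unknown propensity scores. arXiv:2601.13150.

Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. \emph{Ann. Statist.} 5, 722--733.

Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

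Hsu, J. and Burke, P. J. (1976). Behavior of tandem buffers with geometric input and Markovian output. \emph{IEEE Trans. Commun.} 24, 358--361.

Hyun, S., Lee, J. and Sun, Y. (2012). Proportional hazards model for competing risks data with missing cause of failure. \emph{J. Statist. Plann. Inference} 142, 1767--1779.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv preprint.

Nevo, D., Nishihara, R., Ogino, S. and Wang, M. (2018). The competing risks Cox model with auxiliary case covariates under weaker missing-at-random cause of failure. \emph{Lifetime Data Anal.} 24, 425--442.

Qin, J., Yu, T., Li, P., Liu, H. and Chen, B. (2019). Using a monotone single-index model to stabilize the propensity score in missing data problems and causal inference. \emph{Statist. Med.} 38, 1442--1458.

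Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. \emph{Biometrika} 107, 791--808.

\endgroup
\end{document}
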